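\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tv}{{\rm tv}}
\newcommand{\err}{{\rm err}}
\newcommand{\disc}{{\rm disc}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\last}{{\it last}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\TA}{{\sf A}}
\newcommand{\TB}{{\sf B}}
\newcommand{\TC}{{\sf C}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\title{Uncomputability of the Optimal Error in Replacing a
Trusted Third Party among Six Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper considers how closely a protocol can imitate a trusted third party
that announces a finite function of the agents' inputs. The agents have
private channels and follow the protocol, but any coalition may pool its
observations and is computationally unbounded. It is proved that, for six or
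more agents, no algorithm approximates the optimal error to a given precision.
From a Turing machine we compute a function and a positive rational $c$. If the
machine halts, the function has protocols with error $2^{-\kappa}$ that take
$O(\kappa)$ rounds and time polynomial in $\kappa$. Otherwise every protocol,
however long, has error greater than $c$. It follows that no effective proof
system establishes all true impossibility results in this model. The optimal
distortion of the agents' beliefs and the optimal Shannon leakage are also
uncomputable. The protocols are classical, but the proof rests on the theorem
${\rm MIP}^*={\rm RE}$, in a form due to Bowen, Chapman and Vidick.
\end{abstract}

\section{Introduction}

A trusted third party is a convenient abstraction of a security protocol.
Rather than follow keys and messages, one supposes that the agents hand over
their inputs and are told the result. Al-Bataineh and van der Meyden \cite{AM}
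justify this step for Chaum's Dining Cryptographers protocol \cite{Chaum}: it
can be exchanged for a party that announces an exclusive-or, with no effect on
what agents know about the inputs or about each other's knowledge of them.
They remark that probability can be added to their result, and list collusion
among the matters left for later work.

To use this method beyond exclusive-or, one needs to know how closely a given
trusted third party can be matched by a protocol. If only a minority of the
agents collude, it can be matched exactly \cite{BGW,CCD}. With arbitrary
coalitions some error may be unavoidable. Write $\err(f)$ for the infimum of
the errors of all protocols for a finite function $f$. Enumerating protocols
gives upper bounds that converge to $\err(f)$. A general theory would supply
lower bounds that converge to it as well, or at least an impossibility proof
whenever $\err(f)>0$. For two agents such proofs always exist
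\cite{Kush,Beaver,KMR,MPR}, and the optimal leakage measured in bits can be
computed to any precision \cite{BS}. The search for the corresponding
multi-party theory goes back to Chor and Kushilevitz \cite{CK}; see
\cite{CI,AAP}.

We show that for six or more agents there is no such theory. We give an
algorithm that turns a Turing machine $\cM$ into a function $f_\cM$ and a
rational $c_\cM>0$. If $\cM$ halts, then $f_\cM$ has efficient protocols that
are always correct and whose privacy error is exponentially small. If $\cM$
does not halt, then $\err(f_\cM)\geq c_\cM$.

This says more than that the question ``is $\err(f)=0$?'' is undecidable.
First, the gap $c_\cM$ is known, so $\err(f)$ cannot even be approximated.
Second, it is the non-halting machines that give impossible functions, so every
sound and effective collection of lower bound techniques misses some function.
Third, the protocols in the halting case meet the usual cryptographic standard
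of negligible error in polynomial time, so the difficulty is not removed by
disregarding impractically long protocols. (The constants in the running time
depend on the function.)

The trusted third parties we construct are arbiters. Teams of agents submit
requests, and when certain requests collide the arbiter suppresses one of them
and conceals that it was made. A protocol for an arbiter has to expose requests
in a suitable secret order. We arrange that this order is determined by two
groups of agents, neither of which may learn the other's input. A function of
the states of two groups is a matrix, that is, a vector in a tensor product,
and this is how entangled strategies enter a classical problem. The connection
allows us to apply the theorem of Bowen, Chapman and Vidick \cite{BCV}, a
strengthening of ${\rm MIP}^*={\rm RE}$ \cite{JNVWY}. Apart from that theorem
and two standard matrix inequalities, the proof of the reduction is
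self-contained.

We proceed as follows. Section~\ref{sec:model} defines protocols and relates
their error to the preservation of nested beliefs. Section~\ref{sec:sched}
introduces a scheduling problem, and Section~\ref{sec:arb} associates an
arbiter with each instance of it. Sections~\ref{sec:upper} and~\ref{sec:lower}
translate between schedules and protocols. In Section~\ref{sec:games} we derive
linear tests from nonlocal games, and in Section~\ref{sec:encode} we express
these tests as scheduling problems. Section~\ref{sec:main} assembles the main
theorem and its consequences. Section~\ref{sec:related} describes related work
and Section~\ref{sec:concl} lists some open questions.

\section{Protocols and Approximate Abstraction}\label{sec:model}

There are $n$ agents, and agent $i$ has an input from a finite set $X_i$. A
trusted third party is given by the table of a function $f$ on
$X=X_1\times\cdots\times X_n$. It announces $f(x)$ to everyone.

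A {\em protocol} runs for a finite number $R$ of rounds. Each agent first draws
a private tape uniformly from a finite set. In each round it sends every other
agent a message over a private channel, determined by its input, its tape and
the messages it received in earlier rounds. At the end it computes an
output.\footnote{Allowing other coin distributions, or protocols that
terminate with probability one, does not change the infimum $\err(f)$ defined
below: truncate the protocol and approximate its probabilities by rationals.}
To {\em broadcast} is to send the same message to all. A {\em coalition} is a
nonempty set $S$ of agents, and its {\em view} $V_S$ consists of the inputs,
tapes and received messages of its members. We write $\tv$ for total variation
distance.

A protocol is {\em $\epsilon$-secure} for $f$ if
\begin{enumerate}
\item on every input $x$, each agent outputs $f(x)$ with probability at least
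$1-\epsilon$, and
\item whenever $x_S=x'_S$ and $f(x)=f(x')$, the distributions of $V_S$ on $x$
and on $x'$ are at distance at most $\epsilon$.
\end{enumerate}
We define $\err(f)$ to be the infimum of the $\epsilon$ for which such a
protocol exists.

This notion has an epistemic reading. Consider the formulas
\[
\phi ::= g \mid 1-\phi \mid \min(\phi,\phi) \mid {\cal B}_S\,\phi ,
\]
where $g$ ranges over functions $X\rightarrow[0,1]$. Intuitively,
${\cal B}_S\phi$ is the degree to which $S$ believes $\phi$. Let the input $x$
be uniformly distributed, and put $I_S=(x_S,f(x))$. The concrete value $\phi^P$
in a protocol $P$ is obtained by reading ${\cal B}_S$ as conditional
expectation given $V_S$. The abstract value $\phi^f$ is obtained by reading it
as conditional expectation given $I_S$. Define the {\em discrepancy}
\[
\disc(P,f)=\max_S\ \Ex\ \tv\bigl(\Pr[x\mid V_S],\ \Pr[x\mid I_S]\bigr).
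\]

\begin{lemma}\label{lem:logic}
Let $\eta=\disc(P,f)$.
\begin{enumerate}
\item If $\phi$ has $k$ occurrences of belief operators, then
$\Ex|\phi^P-\phi^f|\leq k\eta$.
\item If $P$ is $\epsilon$-secure, then $\eta\leq3\epsilon$.
\item With a suitable choice of outputs, $P$ is $2|X|\eta$-secure.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is an induction. Conditional expectation does not increase $L^1$
distance, and since $\phi^f$ is a function $X\rightarrow[0,1]$, its conditional
expectations given $V_S$ and given $I_S$ differ by at most $\eta$ on average.

For the other parts, fix $S$, drop the subscripts, and put
\begin{align*}
a&=\Ex\,\tv(\Pr[x\mid V,I],\Pr[x\mid I])
  =\Ex\,\tv(\Pr[V\mid x],\Pr[V\mid I]),\\
b&=\Ex\,\tv(\Pr[x\mid V],\Pr[x\mid V,I])
  =1-\Ex\,{\textstyle\sum_\iota}\Pr[I=\iota\mid V]^2 .
\end{align*}
If the best guess of $I$ from $V$ is wrong with probability $p$, then
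$p\leq b\leq2p$. In an $\epsilon$-secure protocol $a\leq\epsilon$ and
$p\leq\epsilon$, which gives part 2. Conversely, $\Pr[x\mid I]$ is supported on
inputs with the actual value of $I$, so $b\leq\eta$, and hence $a\leq2\eta$.
Let each agent output the value of $f$ in its best guess. Multiplying these
averages by $|X|$ gives part 3.
\qed
\end{proof}

Thus $\err(f)=0$ exactly when the trusted third party abstracts some protocol
to any desired accuracy, for all formulas of any given size.

\section{A Scheduling Problem}\label{sec:sched}

Let $F$ be the free group on a finite nonempty alphabet $\Sigma$, let $t$ be a
further letter, and let $\Gamma$ be the free product
$(F\times F)*\langle t\rangle$. Groups act on sets from the right.

A {\em frame} is a finite nonempty set $Z$ with an action of $\Gamma$, such
that $Z$ is a disjoint union of products $Y_1\times Y_2$ of $F$-sets, on each of
which $F\times F$ acts coordinatewise. The letter $t$ may act by any
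permutation of $Z$. A {\em product frame} is one that consists of a single
product.

A {\em scheduling problem} is a finite nonempty family $\cW$ of finite nonempty
subsets of $\Gamma$. A {\em schedule} on a frame is a function
$\tau:Z\rightarrow{\mathbb N}$. It {\em succeeds at} $z$ if
\[
\tau(z)>\min_{\gamma\in W}\tau(z\gamma)\qquad\mbox{for every }W\in\cW .
\]
Its {\em defect} is the fraction of points at which it does not succeed.
Intuitively, $z$ has to wait for one member of each of the sets $zW$. By
distributivity, every requirement $\tau(z)>\varphi(z)$, with $\varphi$ built
from terms $\tau(z\gamma)$ using $\max$ and $\min$, can effectively be written
as a scheduling problem.

\begin{example}
No schedule succeeds at a point where it is least, so the defect is always
positive. It may nevertheless be arbitrarily small. For $\cW=\{\{t\}\}$, let
$t$ subtract one modulo $L$ on $\{0,\ldots,L-1\}$, and let $\tau(z)=z$. The
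defect is $1/L$.
\end{example}

\section{The Arbiter of a Scheduling Problem}\label{sec:arb}

We associate with $\cW$ a function $f_\cW$ of six agents. For $j=1,2$,
{\em side} $j$ consists of a {\em dealer} $D_j$ and two {\em players} $A_j$ and
$B_j$. There are three {\em teams}, $\TA=\{A_1,A_2\}$, $\TB=\{B_1,B_2\}$ and
$\TC=\{D_2\}$.

Form a graph by taking a 4-cycle $o,a_1,a_2,a_3$ for each letter
$a\in\Sigma\cup\{t\}$, the cycles having only $o$ in common. The vertices $o$
and $a_2$ are {\em even} and the others are {\em odd}. The edge $\{o,a_1\}$ has
label $a$, and the remaining edges, which form a spanning tree, have label $1$.

A {\em mode} is a pair of edges $m=(e_1,e_2)$ of one of two kinds. In a
{\em separate} mode neither edge is on the cycle of $t$, and
$\gamma_m\in F\times F$ is the pair of their labels. In a {\em joint} mode
$e_1=e_2$ is on the cycle of $t$, and $\gamma_m$ is its label. The pair of even
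ends of $e_1,e_2$ is the {\em station} of $\TA$ in $m$, and the pair of odd
ends is the station of $\TB$. We write $m_*$ for the joint mode on the edge
$\{o,t_3\}$, so that $\gamma_{m_*}=1$.

We regard $m$ as a link between its two stations, with label $\gamma_m$ from
even to odd and label $\gamma_m^{-1}$ in the other direction. Every element of
$\Gamma$ is the label of a nonempty closed walk at the station $(o,o)$. For
$(a,1)$, let the first coordinate go round the cycle of $a$ while the second
goes back and forth along $\{o,a_3\}$. The case of $(1,a)$ is symmetric, and
the joint modes give $t$.

We next construct {\em requests} and {\em priorities}. A request belongs to one
team, and a request of $\TA$ or $\TB$ has a station. A priority says that, in a
certain mode, one request {\em yields} to one or two requests of other teams.
Start with a request $r_0$ of $\TA$ at $(o,o)$. For each $W\in\cW$ do the
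following, using new requests throughout.
\begin{enumerate}
\item For each $\gamma\in W$, choose a nonempty closed walk at $(o,o)$ with
label $\gamma$. Place $r_0$ at its last position and a new request at each
other position. Each of these yields to its successor, in the mode that links
them. Put the first request of the walk on a list.
\item While the list has two members $r',r''$, replace them by a new request
$r$ of $\TA$ at $(o,o)$. Create requests $r_\TB$ of $\TB$, at $(t_3,t_3)$, and
$r_\TC$ of $\TC$. In mode $m_*$, let $r_\TB$ yield to $r'$, let $r_\TC$ yield
to $r''$, and let $r$ yield to the pair $r_\TB,r_\TC$.
\item When one request $r$ remains, create a request $r_W$ of $\TB$ at
$(t_3,t_3)$. In mode $m_*$, let $r_W$ yield to $r$, and let $r_0$ yield to
$r_W$.
\end{enumerate}
Let $N$ be the total number of priorities. Each request other than $r_0$ yields
in exactly one priority and is yielded to in exactly one. Only requests of
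$\TB$ yield to $r_0$. So for each $r$, the requests that yield to $r$ (alone or
as part of a pair) belong to a single team, which we call $\last(r)$.

The input of a dealer contains an edge, that of $A_j$ an even vertex, and that
of $B_j$ an odd vertex. Each member of a team also holds either a request of
that team or a blank. An input is {\em regular} if the two edges form a mode,
each player holds an end of its own dealer's edge, teammates hold the same
request or are both blank, requests of $\TA$ and $\TB$ are held only at their
stations, and requests of $\TC$ are held only in mode $m_*$.

A regular input with no requests is {\em silent}. The {\em collision} of a
priority is the regular input with its mode and exactly its requests. Distinct
priorities have distinct collisions. The {\em resolution} of the collision is
obtained by replacing the yielding request with a blank. Define
\[
f_\cW(x)=\begin{cases}
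\bot&\mbox{if $x$ is silent,}\\
\mbox{the resolution of $x$}&\mbox{if $x$ is a collision,}\\
x&\mbox{otherwise.}
\end{cases}
\]
In a resolution, either one team makes a request or just $\TB$ and $\TC$ do.
Hence no resolution is a collision. There are therefore two kinds of fibre of
$f_\cW$ with more than one element. One is the set of silent inputs. The other
consists of a resolution and the collisions that resolve to it, and any two of
these differ in the inputs of exactly the members of the yielding team.

\section{From Schedules to Protocols}\label{sec:upper}

Suppose that each request $r$ has been given a time function
$\tau_r:Z\rightarrow{\mathbb N}$ on some frame. For $z\in Z$, the {\em ticket}
of $\TA$ and of $\TC$ in mode $m$ is $z$, and that of $\TB$ is $z\gamma_m$. The
{\em time} of a request is the value of its function on its team's ticket. A
priority is {\em respected at} $z$ if, in its mode, the yielding request has a
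strictly later time than some request to which it yields.

\begin{figure}[t]
\fbox{\parbox{0.96\textwidth}{
\begin{enumerate}
\item Each player sends its vertex to its dealer and its request (or blank) to
its teammate. Each dealer tells the other whether its edge is on the cycle of
$t$, and if so which edge it is. Every condition for regularity can now be
checked by some agent. All broadcast whether their checks pass. If a check
fails, all broadcast their inputs, output $f_\cW(x)$ and stop.
\item Dealer $D_j$ draws $y_j\in Y_j$ uniformly. In a joint mode, and only then,
the dealers exchange these values. With $z=(y_1,y_2)$, dealer $D_j$ sends
coordinate $j$ of $z$ to $A_j$ and coordinate $j$ of $z\gamma_m$ to $B_j$.
\item Teammates who hold a request exchange their coordinates. Each team with a
request computes its time.
\item There is one round for each possible time, in increasing order. A team
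broadcasts its request when its time comes, unless a request was broadcast in
an earlier round.
\item If no request was broadcast, all output $\bot$. Otherwise let $r$ be the
broadcast request, with ties broken in a fixed order. All agents outside
$\last(r)$ broadcast their inputs. A fixed member of $\last(r)$, who by
regularity now knows $x$, broadcasts $f_\cW(x)$, and all output this value.
\end{enumerate}}}
\caption{The protocol for $f_\cW$ on a product frame $Y_1\times Y_2$}
\label{fig:prot}
\end{figure}

\begin{lemma}\label{lem:upper}
If $\cW$ has a schedule $\tau$ on a product frame, with values at most $T$ and
defect $\delta$, then $f_\cW$ has a $2\delta$-secure protocol that is always
correct and takes $N(T+1)+O(1)$ rounds. Apart from counting rounds, the agents
need only sample a point of the frame and evaluate $\tau$ and the generators of
$\Gamma$ a number of times that depends on $\cW$ alone.
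\end{lemma}

\begin{proof}
Put $\tau_{r_0}=N\tau$. Working back from $r_0$, give every other request a
time one greater than the earliest time among the requests to which it yields.
The priorities in which these requests yield are then respected everywhere, and
\[
\tau_{r_W}(z)\leq N\min_{\gamma\in W}\tau(z\gamma)+N-1 .
\]
So the priorities in which $r_0$ yields are respected wherever $\tau$ succeeds.
Use these times in the protocol of Figure~\ref{fig:prot}. Its output is always
correct, and we check privacy on the two kinds of fibre.

Consider the silent inputs of two distinct modes, and a coalition $S$ on which
they agree. All broadcasts are the same in the two cases, and no coordinates
are exchanged in step 3. Suppose both modes are separate. Then the messages
between the sides are constant, and the views on the two sides are independent.
If the edge of side $j$ is unchanged, so is the distribution of that side's
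view. If it is changed, then $S$ contains at most one agent of that side, a
player, whose only random observation is a uniform element of $Y_j$. Suppose
instead that one mode is joint. Then $S\subseteq\TA$ or $S\subseteq\TB$, and
the ticket of that team is uniform on $Z$ in both modes. In every case $V_S$
has the same distribution on the two inputs.

Now consider a collision and its resolution, with yielding team $U$. Run the
protocol on both with the same tapes. If the priority is respected at $z$, the
same requests are broadcast in step 4 of both runs, none of them by $U$, and
$\last(r)=U$ in step 5. The agents outside $U$ then have identical views. Hence
their views are at distance at most $\delta$, and for two collisions with the
same resolution the distance is at most $2\delta$.
\qed
\end{proof}

\section{From Protocols to Schedules}\label{sec:lower}

An arbitrary protocol has neither tickets nor times, and may release
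information gradually. We first recover the times and then the frame.

Let $U$ be a set of agents, and let $h$ be a record of the messages entering
and leaving $U$ up to some round. Write $w_U(x_U,h)$ for the probability, over
the tapes of $U$, that on input $x_U$ it produces the outgoing messages of $h$
when fed the incoming ones. Tapes are independent. So if the agents are
partitioned into blocks, the probability of a record of the messages between
blocks is the product of the corresponding factors $w_U$. Given the record, the
tapes of different blocks are independent. This remains true if the record
contains the last round's messages from only some of the blocks.

For two inputs $x_U,x'_U$ of $U$, and the record $h_j$ of the first $j$ rounds,
put
\[
\ell_j=w_U(x'_U,h_j)/w_U(x_U,h_j).
\]
The {\em exposure time} $\theta$ of $x'_U$ against $x_U$ is the least $j$ with
$\ell_j\leq1/2$, or $R+1$ if there is none. (A ratio with denominator zero
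counts as infinite.) It is a function of the view of $U$. Intuitively, it is
the round at which $U$ has given appreciable evidence that its input is not
$x'_U$.

\begin{lemma}\label{lem:expose}
Consider an $\epsilon$-secure protocol for $f$, an input $x$, and disjoint
coalitions $U_0,\ldots,U_k$, where $k\geq1$. Give each $U_i$ an alternative
input, with exposure time $\theta_i$ against $x_{U_i}$. Let $x^J$ be the result
of switching the coalitions with indices in $J$ to their alternatives. If
$f(x)\neq f(x^{\{0\}})$ and $f(x^{\{1,\ldots,k\}})=f(x^{\{0,\ldots,k\}})$, then
\[
{\Pr}_x[\theta_0\leq\min(\theta_1,\ldots,\theta_k)]\leq(3+2^{k+1})\epsilon .
\]
\end{lemma}

\begin{proof}
A view of the complement of $U_0$ that is possible on $x$ and has
$\theta_0=R+1$ is at least half as likely on $x^{\{0\}}$ as on $x$. An agent
outside $U_0$ outputs $f(x)$ with probability at most $\epsilon$ on
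$x^{\{0\}}$, and fails to do so with probability at most $\epsilon$ on $x$.
Hence $\Pr_x[\theta_0=R+1]\leq3\epsilon$.

Take as blocks the $U_i$ and the set of remaining agents. For each run on $x$
with $\theta_0\leq\min(R,\theta_1,\ldots,\theta_k)$, put $j=\theta_0$, and
record the messages between blocks in rounds before $j$, together with those
leaving $U_0$ in round $j$. Each such record determines that the run has this
property with this value of $j$, so distinct records describe disjoint events.
Let $y=x^{\{1,\ldots,k\}}$ and $y'=x^{\{0,\ldots,k\}}$. Writing $\ell^i$ for
the ratios of $U_i$, each of these records $h$ satisfies
\[
{\Pr}_y[h]={\Pr}_x[h]\prod_{i=1}^k\ell^i_{j-1}\geq2^{-k}{\Pr}_x[h],
\qquad
{\Pr}_{y'}[h]=\ell^0_j\,{\Pr}_y[h]\leq\tfrac12{\Pr}_y[h].
\]
Their union $H$ is an event visible to the complement of $U_0$, on which $y$
and $y'$ agree. So
$\epsilon\geq\Pr_y[H]-\Pr_{y'}[H]\geq2^{-k-1}\Pr_x[H]$.
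\qed
\end{proof}

\begin{lemma}\label{lem:frame}
Given an $\epsilon$-secure protocol for $f_\cW$, there are a frame $Z$, a map
$\sigma_s$ from $Z$ to team views for each station $s$, and a map $\sigma_\TC$
from $Z$ to views of $\TC$, with the following property. Let $m$ be a mode with
even station $s$ and odd station $s'$, and let $z$ be uniform. Then the
distribution of $(\sigma_s(z),\sigma_{s'}(z\gamma_m))$ is within $16\epsilon$
of that of $(V_\TA,V_\TB)$ on the silent input of $m$. For $m=m_*$ this holds
with $\sigma_\TC(z)$ and $V_\TC$ appended.
\end{lemma}

\begin{proof}
All inputs in this proof are silent, and all distributions are finite with
rational probabilities. We use the fact that one marginal of a joint
distribution can be replaced by a distribution at distance $\alpha$, while
keeping the other marginals, at a cost of $\alpha$ in the joint distribution.
To do so, apply a maximal coupling to that coordinate.

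{\em Separate modes.} Let $u$ be the record of all messages between the sides,
and let $\mu_{e_1e_2}$ be its distribution in mode $(e_1,e_2)$. Fix an edge
$e^*$ off the cycle of $t$, and put $\mu=\mu_{e^*e^*}$. Each side sees $u$, so
changing one edge changes its distribution by at most $\epsilon$. Thus
$\tv(\mu_{e_1e_2},\mu)\leq2\epsilon$.

Let $Q^u_{j,e}$ be the distribution of the views of $A_j$ and $B_j$ when side
$j$ has edge $e$ and its tapes are uniform among those consistent with $u$. If
there are no such tapes, take any fixed pair of views. By the product rule
above, $u$ and the four players' views have distribution
\[
\mu_{e_1e_2}(u)\cdot Q^u_{1,e_1}\otimes Q^u_{2,e_2}.
\]
For each vertex $v$ on the cycles of $\Sigma$, choose an edge $e(v)$ of those
cycles that contains it. Let $q^u_{j,v}$ be the marginal of $Q^u_{j,e(v)}$ for
the player at $v$. Let $e$ be another such edge. The coalition consisting of
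this player and the whole of the other side, with edge $e^*$, distinguishes $e$
from $e(v)$ by at most $\epsilon$. Replacing the distribution of $u$ by $\mu$
costs at most $\epsilon$ in each of the two cases. So the marginal of
$Q^u_{j,e}$ at $v$ is within $3\epsilon$ of $q^u_{j,v}$, on average over
$u\sim\mu$.

Replace both marginals of each $Q^u_{j,e}$ by the distributions $q^u_{j,v}$ at
the ends of $e$, and call the result $\tilde Q^u_{j,e}$. Then
$\mu(u)\cdot\tilde Q^u_{1,e_1}\otimes\tilde Q^u_{2,e_2}$ is within
$2\epsilon+4\cdot3\epsilon=14\epsilon$ of the true distribution.

For each $u$ and $j$, take a set $Y^u_j$ whose size is a common denominator of
the probabilities in the $\tilde Q^u_{j,e}$. We define a map $\xi_v$ from
$Y^u_j$ to views for each vertex $v$. Begin with any $\xi_o$ that has
distribution $q^u_{j,o}$. Proceed along the spanning tree, dividing the fibres
of the map already defined, so that the two maps at the ends of each tree edge
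$e$ have joint distribution $\tilde Q^u_{j,e}$. At the edge $e=\{o,a_1\}$ both
maps are now defined and have the correct marginals. We can therefore let $a$
act by a permutation of $Y^u_j$ for which $(\xi_o(y),\xi_{a_1}(ya))$ has
distribution $\tilde Q^u_{j,e}$. This makes $Y^u_j$ an $F$-set.

Let $Z$ be a disjoint union of copies of the sets $Y^u_1\times Y^u_2$, in
numbers that give $u$ the weight $\mu(u)$. For a station $s=(v_1,v_2)$ of a
separate mode, let $\sigma_s$ apply side 1's map $\xi_{v_1}$ and side 2's map
$\xi_{v_2}$ to the two coordinates. This gives the claim for separate modes,
with $14\epsilon$.

{\em Joint modes.} For each of the three stations $(t_i,t_i)$, choose a joint
mode that contains it, and take the true distribution of the team's view there
as a reference. By privacy it is within $\epsilon$ of the distribution in the
other such mode. For $(o,o)$ take the distribution of $\sigma_{(o,o)}$, which is
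within $15\epsilon$ of that of $V_\TA$ in every mode containing $(o,o)$. In each
joint mode, adjust the joint distribution of the teams' views to these
reference marginals, at a cost of at most $16\epsilon$.

Replace $Z$ by enough copies of itself to clear denominators. As before, define
the maps $\sigma_{(t_i,t_i)}$, and $\sigma_\TC$, by dividing fibres along the
three joint modes with label $1$. Then choose the permutation $t$ of $Z$ so as
to realize the distribution of the fourth.
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
If $f_\cW$ has an $\epsilon$-secure protocol with $R$ rounds, then $\cW$ has a
schedule on some frame with values in $\{1,\ldots,R+1\}$ and defect at most
$27N\epsilon$.
\end{theorem}

\begin{proof}
Take the frame of Lemma~\ref{lem:frame}. A request $r$ determines two inputs of
its team, one blank and one holding $r$, at the station of $r$ (for $\TC$, in
mode $m_*$). Let $\tau_r(z)$ be the exposure time of the second against the
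first, evaluated on the view that the corresponding map $\sigma$ assigns to
$z$.

Apply Lemma~\ref{lem:expose} to a priority, with $x$ the silent input of its
mode, $U_0$ the yielding team, and $k\leq2$. Both hypotheses hold by the
definition of $f_\cW$. With Lemma~\ref{lem:frame}, this shows that the priority
is respected at all but a fraction $11\epsilon+16\epsilon$ of the points.

The priorities created for $W$ form a tree. If each of them is respected at the
appropriate translate of $z$, following the tree from its root gives
$\tau_{r_0}(z)>\min_{\gamma\in W}\tau_{r_0}(z\gamma)$. Each priority is used at
one translate, and translation preserves the uniform distribution. So
$\tau_{r_0}$ has defect at most $27N\epsilon$.
\qed
\end{proof}

\section{Linear Tests from Nonlocal Games}\label{sec:games}

A {\em game} has a finite set of questions, a rational distribution on pairs of
questions, and pairwise disjoint finite sets $\Sigma_q$ of variables, one for
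each question $q$. An answer to $q$ is a map
$\alpha:\Sigma_q\rightarrow\{\pm1\}$. A table says which pairs of answers win
for each pair of questions.

A {\em strategy} of finite dimension $k$ assigns a self-adjoint unitary
$k\times k$ matrix $O_a$ to each variable $a$, such that the matrices for each
$\Sigma_q$ commute. With the projections
$E_{q,\alpha}=\prod_{a\in\Sigma_q}(1+\alpha(a)O_a)/2$, it answers $(q,q')$ by
$(\alpha,\alpha')$ with probability
\[
\Tr(E_{q,\alpha}E_{q',\alpha'})/k=\|E_{q,\alpha}E_{q',\alpha'}\|_2^2/k ,
\]
where $\|\cdot\|_2$ is the Frobenius norm. The following is part of the main
theorem of \cite{BCV}, known as ${\rm TMIP}^*={\rm RE}$. The games and
strategies constructed there have further properties that we do not need.

\begin{theorem}[Bowen, Chapman and Vidick]\label{thm:bcv}
From a Turing machine $\cM$ one can compute a game such that, if $\cM$ halts,
some strategy consisting of signed permutation matrices wins with probability
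$1$, and if $\cM$ does not halt, every strategy wins with probability at most
$1/2$.
\end{theorem}

A {\em linear test} is an element $\lambda=\sum_gc_gg$ of
${\mathbb Z}[F\times F]$. It acts on functions $\psi:Z\rightarrow{\mathbb R}$
on a frame by $(\lambda\psi)(z)=\sum_gc_g\psi(zg)$.

We use two inequalities for positive semidefinite matrices $\rho,\rho'$ of
trace one. Write $\Pi_s(\rho)$ for the spectral projection of $\rho$ on
$(s,\infty)$, and $\|\cdot\|_1$ for the trace norm. Then
\begin{equation}\label{eq:connes}
\int_0^\infty\|\Pi_s(\rho)-\Pi_s(\rho')\|_2^2\,ds
\ \leq\ 2\,\|\sqrt\rho-\sqrt{\rho'}\|_2
\ \leq\ 2\,\|\rho-\rho'\|_1^{1/2}.
\end{equation}
The first is from Connes \cite[Lemma 1.2.6]{Connes}, and the second is due to
Powers and St{\o}rmer \cite{PS}. The rounding argument in the next proof is a
standard use of them \cite{SV,Vidick}.

\begin{lemma}\label{lem:tests}
From $\cM$ one can compute an alphabet, a finite nonempty set $\cL$ of nonzero
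linear tests, and a rational $\eta>0$, such that the following hold.
\begin{enumerate}
\item If $\cM$ halts, some product frame carries a function $\beta$ with values
in $\{\pm1\}$ such that $\lambda\beta=0$ for all $\lambda\in\cL$.
\item If $\cM$ does not halt, every real function $\psi$ on every frame
satisfies $\sum_{\lambda\in\cL}\|\lambda\psi\|_2^2\geq\eta\|\psi\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of variables of the game of Theorem~\ref{thm:bcv},
which we may assume nonempty. Call the following elements of ${\mathbb Z}[F]$
{\em relations}: $a-a^{-1}$ for each variable $a$; $aa'-a'a$ for distinct
variables of one question; and
\[
\prod_{a\in\Sigma_q}(1+\alpha(a)a)\prod_{a\in\Sigma_{q'}}(1+\alpha'(a)a)
\]
for each losing pair of answers to a pair of questions of positive probability,
with a fixed order in each product. Let $\cL$ consist of the tests $(a,a)-1$
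for $a\in\Sigma$, and the relations placed in the first factor of $F\times F$.

Suppose $\cM$ halts. The matrices of the winning strategy make every relation
vanish, and they generate a finite group $H$. Let $F$ act on $Y_1=Y_2=H$ by
right multiplication, and let $\beta(h_1,h_2)$ be the sum of the entries in the
first column of $h_1h_2^{-1}$. This is $\pm1$, because $h_1h_2^{-1}$ is a
signed permutation matrix. It is invariant under $(a,a)$. Applying a relation
$p$ gives the corresponding sum for $h_1\,p(O)\,h_2^{-1}=0$. This proves part 1.

For part 2, suppose the inequality fails for some $\psi$ and some $\eta<1$. It
then fails on one of the products $Y_1\times Y_2$. View $\psi$ there as a
matrix, scaled so that $\|\psi\|_2=1$. Let $U_a$ and $U'_a$ be the permutation
matrices of $a$ on $Y_1$ and $Y_2$. For all variables $a$ and relations $p$,
\[
\|U_a\psi-\psi U'_a\|_2\leq\sqrt\eta,\qquad\|p(U)\psi\|_2\leq\sqrt\eta .
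\]
All implied constants below are computable from the game.

Put $\rho=\psi\psi^*$ and $\Pi_s=\Pi_s(\rho)$. The first bound gives
$\|\rho-U_a\rho U_a^*\|_1\leq2\sqrt\eta$, so by (\ref{eq:connes}) we have
$\int\|\Pi_s-U_a\Pi_sU_a^*\|_2^2\,ds=O(\eta^{1/4})$. Since
$\int\Pi_s\,ds=\rho$, we also have $\int\|p(U)\Pi_s\|_2^2\,ds\leq\eta$ and
$\int\Tr\,\Pi_s\,ds=1$. Hence some $\Pi=\Pi_s$ of rank $k>0$ satisfies
\[
\sum_a\|\Pi-U_a\Pi U_a^*\|_2^2+\sum_p\|p(U)\Pi\|_2^2=O(\eta^{1/4})\,k .
\]

For operators on the range of $\Pi$, write $G\approx G'$ when
$\|G-G'\|_2=O(\eta^{1/8})\sqrt k$. Let $G_a=\Pi U_a\Pi$, and interpret
$a^{-1}$ by $G_a^*$. We have
$\|(1-\Pi)U_a^{\pm1}\Pi\|_2\leq\|\Pi-U_a\Pi U_a^*\|_2$. By induction on length,
$w(G)\approx\Pi\,w(U)\,\Pi$ for each fixed word $w$. So $G_a^*G_a\approx1$, and
$p(G)\approx0$ for each relation $p$. In particular $G_a\approx G_a^*$ and
$G_a^2\approx1$.

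For each question, define commuting self-adjoint unitaries $O_a\approx G_a$ one
variable at a time. Average $(G_a+G_a^*)/2$ over conjugation by the finite group
generated by the matrices already defined for that question. The result
$\bar G_a$ is a self-adjoint contraction that commutes with them, and
$\bar G_a\approx G_a$ by the commutation relations. Let $O_a$ be its sign,
taking the sign of zero to be $1$. As $|v-{\rm sign}(v)|\leq1-v^2$ on $[-1,1]$,
we get $O_a\approx G_a$.

This is a strategy, and $E_{q,\alpha}E_{q',\alpha'}\approx0$ for every losing
pair of answers to questions that can be asked. So it loses with probability
$O(\eta^{1/4})$. Choose $\eta$ to make this bound less than $1/2$. Then $\cM$
must halt.
\qed
\end{proof}

\section{Linear Tests as a Scheduling Problem}\label{sec:encode}

A scheduling problem can only demand that a point wait for other points. To
express the tests, we let the sign at $z$ be the direction along the $t$-orbit
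of $z$ in which earlier times are to be found. Both directions can qualify only
at a local maximum, and local maxima over long windows are rare. We also give
the schedule a binary choice at each step. This choice makes the defect
exponentially small when the tests can be passed, but does not help it to evade
them.

Take $\cL$ and $\eta$ from Lemma~\ref{lem:tests}. Let
$\Delta\subseteq F\times F$ be a finite set that is closed under inverses and
contains $1$ and the supports of the tests. A pattern
$\omega:\Delta\rightarrow\{\pm1\}$ is {\em bad} if $\sum_gc_g\omega(g)\neq0$
for some test $\sum_gc_gg$. Bad patterns exist, since the tests are nonzero.
Put
\[
C=\sum_{\lambda\in\cL}\Bigl(\sum_g|c_g|\Bigr)^2,\qquad
K=\lceil4C(|\Delta|+2)/\eta\rceil,\qquad
\delta_0=\frac{\eta}{4C|\Delta|}.
\]
Add a new letter to $\Sigma$, and let $d\in F\times F$ be this letter in the
first factor. Write $\Delta^j$ for the set of products of $j$ elements of
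$\Delta$. For a schedule $\tau$, define
\begin{align*}
\varphi_s(z)&=\max_{1\leq k\leq K}\tau(zt^{sk})\qquad(s=\pm1),\\
\varphi_{\rm test}(z)&=\max_{\omega\ {\rm bad}}\ \min_{g\in\Delta}\
   \varphi_{-\omega(g)}(zg),\\
\varphi_{\rm near}(z)&=\max_{g\in\Delta^K}\varphi_{\rm test}(zg),\\
\varphi_{\rm pick}(z)&=\min(\varphi_{\rm near}(z),\varphi_{\rm near}(zd)),\\
\varphi(z)&=\max_{g\in\Delta^{K+1},\ i\in\{0,1\}}\varphi_{\rm pick}(zgd^{-i}).
\end{align*}
Let $\cW_\cM$ be the scheduling problem that expresses $\tau(z)>\varphi(z)$.

\begin{lemma}\label{lem:complete}
If $\cM$ halts, then for every $L>K$ the problem $\cW_\cM$ has a schedule on a
product frame, with values less than $L$ and defect at most
$(1-2^{-K})^{\lfloor(L-1)/K\rfloor}$. For fixed $\cM$, sampling a point and
evaluating the schedule and the generators take time polynomial in $L$.
\end{lemma}

\begin{proof}
Take $Y_1\times Y_2$ and $\beta$ from Lemma~\ref{lem:tests}. Enlarge $Y_1$ to
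$Y_1\times\{0,1\}^L$ by adding a register $b=b_0\cdots b_{L-1}$. The old
letters leave the register alone. The new letter flips $b_0$, and acts
trivially on $Y_2$. Let $\pi$ be the rotation that moves each bit one place to
the right, and let $t$ act by
\[
(y_1,b,y_2)\,t=(y_1,\ \pi^{\beta(y_1,y_2)}b,\ y_2).
\]
Let $p(b)$ be the largest $p\leq L$ such that $b_1\cdots b_{p-1}$ has no $K$
consecutive zeros. The schedule is $\tau=L-p(b)$, which we also write
$\tau(b)$.

The pattern $g\mapsto\beta(zg)$ is not bad. So each bad $\omega$ has
$-\omega(g)=\beta(zg)$ for some $g\in\Delta$, and at $zg$ the element
$t^{-\omega(g)k}$ acts on the register as $\pi^k$. Elements of $\Delta$ do not
change the register. It follows that $\varphi_{\rm test}(z)$ and
$\varphi_{\rm near}(z)$ are at most $\max_{1\leq k\leq K}\tau(\pi^kb)$.

Let $b^+$ be $b$ with $b_0$ set to $1$. One of $z$ and $zd$ has register $b^+$,
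and neither $\Delta$ nor $d$ changes $b^+$. Hence
$\varphi(z)\leq\max_{1\leq k\leq K}\tau(\pi^kb^+)$. The string $\pi^kb^+$ has a
$1$ in position $k$, followed by $b_1,b_2,\ldots$, and there are fewer than $K$
positions from $1$ to $k-1$. Therefore $p(\pi^kb^+)\geq\min(L,p(b)+k)$, and the
schedule succeeds whenever $p(b)<L$. If $p(b)=L$, then none of
$\lfloor(L-1)/K\rfloor$ disjoint blocks of $K$ bits is all zero, which gives
the bound.
\qed
\end{proof}

\begin{lemma}\label{lem:sound}
If $\cM$ does not halt, then every schedule for $\cW_\cM$, on any frame, has
defect at least $\delta_0$.
\end{lemma}

\begin{proof}
Let $\tau$ have defect $\delta$. Let $\beta(z)$ be a sign $s$ that minimizes
$\varphi_s(z)$. Call $z$ a {\em peak} if $\tau(z)$ exceeds both $\varphi_1(z)$
and $\varphi_{-1}(z)$, or equivalently if $\tau(z)>\varphi_{-\beta(z)}(z)$. For
$1\leq k\leq K$, the points $z$ and $zt^k$ cannot both be peaks. So the
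translates of the set of peaks by $1,t,\ldots,t^K$ are disjoint, and at most a
fraction $1/K$ of the points are peaks.

For each $z$, select one of $z$ and $zd$ at which the minimum in
$\varphi_{\rm pick}(z)$ is attained. Let $Z_0$ be the set of selected points,
and let $Z_j=Z_0\Delta^j$. No point is selected more than twice, so
$|Z_0|\geq|Z|/2$.

Suppose that $z\in Z_K$ and that the pattern $g\mapsto\beta(zg)$ is bad. Write
$z=z_0h$ with $z_0\in Z_0$ and $h\in\Delta^K$. By the definitions of
$\varphi_{\rm test}$ and $Z_0$, there are $g\in\Delta$ and $i\in\{0,1\}$ with
\[
\varphi_{-\beta(zg)}(zg)\leq\varphi_{\rm test}(z)\leq\varphi_{\rm near}(z_0)
=\varphi_{\rm pick}(z_0d^{-i})\leq\varphi(zg).
\]
The last step uses $z_0=zg\,(hg)^{-1}$ and $(hg)^{-1}\in\Delta^{K+1}$. So
either $\tau$ fails at $zg$ or $zg$ is a peak. It follows that at most
$|\Delta|(\delta+1/K)|Z|$ points of $Z_K$ have a bad pattern.

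The sets $Z_j$ increase, so for some $j$ with $1\leq j\leq K$ we have
$|Z_{j+1}\setminus Z_{j-1}|\leq2|Z|/K$. Let $\psi$ equal $\beta$ on $Z_j$ and
zero elsewhere, so that $\|\psi\|_2^2\geq|Z|/2$. Every $\lambda\psi$ vanishes
outside $Z_{j+1}$, and at those points of $Z_{j-1}$ whose pattern is not bad.
At any point, $\sum_\lambda(\lambda\psi)(z)^2\leq C$. By part 2 of
Lemma~\ref{lem:tests},
\[
\frac\eta2\ \leq\ C\Bigl(|\Delta|\,\delta+\frac{|\Delta|+2}K\Bigr)
\ \leq\ C|\Delta|\,\delta+\frac\eta4 ,
\]
and so $\delta\geq\delta_0$.
\qed
\end{proof}

\section{Proof of Uncomputability}\label{sec:main}

We can now put the two translations together.

\begin{theorem}\label{thm:main}
Fix $n\geq6$. From a Turing machine $\cM$ one can compute a finite function
$f_\cM$ of $n$ agents and a rational $c_\cM>0$ such that the following hold.
\begin{enumerate}
\item If $\cM$ halts, then for every integer $\kappa\geq1$ there is a
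$2^{-\kappa}$-secure protocol for $f_\cM$ that is always correct. These
protocols are uniform in $\kappa$, and take $O(\kappa)$ rounds and time
polynomial in $\kappa$, with constants depending on $\cM$.
\item If $\cM$ does not halt, then no protocol for $f_\cM$ is $c_\cM$-secure.
\end{enumerate}
\end{theorem}

\begin{proof}
For $n=6$, let $f_\cM$ be the arbiter of $\cW_\cM$, and let
$c_\cM=\delta_0/(28N)$. Part 1 follows from Lemmas~\ref{lem:complete}
and~\ref{lem:upper}, with $L$ a sufficiently large multiple of $\kappa$. Part 2
follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:sound}.

For larger $n$, add agents that have only one possible input. In the protocol
they receive just the broadcasts, which the proof of Lemma~\ref{lem:upper}
already accounts for. Conversely, an $\epsilon$-secure protocol for $n$ agents
gives one for six agents if $D_1$ simulates the additional agents.
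\qed
\end{proof}

To state the consequences, define the {\em leakage} of an always correct
protocol to be the sum, over coalitions $S$, of the mutual information between
a uniform input $x$ and $V_S$, conditional on $I_S$.

\begin{corollary}\label{cor:approx}
Fix $n\geq6$. For each of the following quantities, there is no algorithm that,
given a finite function $f$ of $n$ agents and a rational $\zeta>0$, computes it
to within $\zeta$:
\begin{enumerate}
\item the optimal error $\err(f)$;
\item the infimum of $\disc(P,f)$ over all protocols $P$;
\item the infimum of the leakage over all always correct protocols for $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\cM$ halts, all three are zero for $f_\cM$. For the second, use
Lemma~\ref{lem:logic}. For the third, the quantity $a$ in the proof of that
lemma tends to zero, and entropy is uniformly continuous on distributions over
the fixed set $X$.

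If $\cM$ does not halt, the first is at least $c_\cM$, and the second is at
least $c_\cM/(2|X|)$ by Lemma~\ref{lem:logic}. By Pinsker's inequality, a
protocol with leakage $J$ (in nats) has $a\leq\sqrt{J/2}$ for each coalition,
and so is $|X|\sqrt{J/2}$-secure. The third is therefore at least
$2c_\cM^2/|X|^2$. All these bounds are computable from $\cM$, so an
approximation algorithm would decide the halting problem.
\qed
\end{proof}

\begin{corollary}\label{cor:proofs}
Fix $n\geq6$. The set of finite functions of $n$ agents with $\err(f)>0$ is not
recursively enumerable. Nor is the set of those that have no polynomial time
protocols with error negligible in a security parameter. If ZFC is consistent,
there is a function with $\err(f)>0$ for which ZFC does not prove $\err(f)>0$.
\end{corollary}

\begin{proof}
The function $f_\cM$ belongs to either set exactly when $\cM$ does not halt.
For the last statement, let $\cM$ search for a contradiction in ZFC. A proof
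that $\err(f_\cM)>0$ would, with Theorem~\ref{thm:main}, be a proof in ZFC of
its own consistency.
\qed
\end{proof}

The number of rounds in Theorem~\ref{thm:main} is optimal up to a constant
factor. Fix $W\in\cW_\cM$. In a schedule with positive values and defect
$\delta$, let $p_j$ be the fraction of points with $\tau\leq j$. Then $p_0=0$
and $p_j\leq\delta+|W|p_{j-1}$. By Theorem~\ref{thm:lower}, an
$\epsilon$-secure protocol with $R$ rounds has
$27N\epsilon\geq(|W|+1)^{-R-1}$. In particular, when $\cM$ halts, $f_\cM$ has
efficient protocols with exponentially small error but no perfectly secure
protocol.

\section{Related Work}\label{sec:related}

Our starting point is the abstraction theorem of Al-Bataineh and van der Meyden
\cite{AM}. They treat one primitive, exactly and for individual agents, by
means of a bisimulation. Lemma~\ref{lem:logic} is an elementary quantitative
counterpart, for coalitions, of the preservation of formulas by bisimulation.

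The perfectly private functions of two agents were characterized by Kushilevitz
\cite{Kush} and Beaver \cite{Beaver}, and the same characterization holds for
statistical security \cite{KMR,MPR}. For more agents without an honest
majority, characterizations are known for Boolean \cite{CK} and three-valued
\cite{Kreitz} outputs. Chor and Ishai \cite{CI} showed that partitioning the
agents into fewer groups does not yield every impossibility result.
Corollary~\ref{cor:proofs} shows that, for statistical security and at least
six agents, no effective method does. Agarwal, Anand and Prabhakaran \cite{AAP}
give algebraic necessary conditions and sufficient conditions when a single
agent receives the output, and Halevi et al.\ \cite{HIKR} study a weaker
guarantee against majorities.

Optimal errors have been determined in particular cases, such as two-party OR
\cite{JMM}. Braverman and Schneider \cite{BS} proved that two-party zero-error
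information complexity is computable. For two agents, the leakage of
Corollary~\ref{cor:approx} differs from internal information cost by a constant
determined by $f$. So part 3 of the corollary shows that their theorem fails
for this extension to six agents.

Several ingredients of the proof have precedents. Stopping a protocol when a
likelihood ratio first moves is the idea of the frontier arguments of
\cite{MPR}. Assembling runs on a covering graph goes back to Fischer, Lynch and
Merritt \cite{FLM}. The closest precedent for our protocols is the work of
Jakobsen, S{\o}rensen and Conitzer \cite{JSC}, who hide the order of moves in a
game by choosing their times at random; a secret random round is also used for
partial fairness \cite{GK}. In \cite{JSC} one scheduler chooses all the times,
and every game can be timed with arbitrarily small error. Here the scheduler is
split between two sides whose inputs must stay private from each other. Our
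scheduling constraints are monotone update rules of the kind studied in
bootstrap percolation \cite{BSU}.

The source of hardness is due to others. For nonlocal games, undecidability of
exact questions was proved by Slofstra \cite{Slofstra}, and uncomputability of
approximation by Ji et al.\ \cite{JNVWY}. Strategies made of signed
permutations were introduced in \cite{BCLV,BCV} in order to refute the
Aldous--Lyons conjecture. We need them to obtain a function with values $\pm1$
in Lemma~\ref{lem:tests}. The role of products of two free groups in this area
goes back to Kirchberg \cite{Kirchberg}. The contribution of the present paper
is the passage from such tests to secure computation, in
Sections~\ref{sec:arb}--\ref{sec:lower} and~\ref{sec:encode}.

\section{Conclusion}\label{sec:concl}

With six or more agents and arbitrary passive coalitions, the accuracy with
which a finite trusted third party can be replaced by a protocol is not
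computable. A proposed protocol can be checked, and a search will eventually
find a protocol for any error above the optimum. But there is no general way to
tell when that search has come close to the optimum.

Three questions remain. The first concerns three, four and five agents, since
our construction needs two sides with three agents each. The second concerns
the gap $c_\cM$, which is computable but depends on the machine. We have not
shown that approximation to within one fixed constant is impossible, and this
would seem to need a form of gap amplification for secure computation. The
third concerns the exact complexity of deciding whether $\err(f)=0$. This
problem lies in $\Pi^0_2$, and by Theorem~\ref{thm:main} it is hard for
$\Sigma^0_1$.

\end{document}
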